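# Softmax Policy Gradient Learns to Signal in Every Lewis Game

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Lewis signaling game, a sender and a receiver must build a code from payoffs alone. With three or more states, the payoff has flat families of suboptimal local maxima, which trap the replicator dynamics and Roth–Erev reinforcement with positive probability. We prove that softmax policy gradient escapes all of them. With exact gradients, constant step sizes and no regularization, it converges to a signaling system from almost every initialization, for any numbers of states and signals and any prior. With $n$ states and $n$ signals, the failure probability is asymptotic to $2(n-1)/(\eta t)$ at step size $\eta$. The reason is that softmax errors are not summable, so they keep moving the players along each flat family. The same mechanism shows that the selection–mutation dynamics with small equal mutation rates selects signaling systems for every $n\ge3$, a question previously studied for three signals.

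## 1 Introduction

The signaling game of Lewis (1969) is the basic model of how meaning emerges. A sender observes a state and sends a signal, and a receiver guesses the state from the signal. Skyrms asked which simple mechanisms ensure that the players reach a perfect code (Hu et al., 2011, Question 1.3).

The classical local dynamics do not. The replicator dynamics converges to *partial pooling*, where several states share a signal, from a set of positive measure (Huttegger, 2007; Pawlowitsch, 2008). Roth–Erev reinforcement succeeds with two equiprobable states and two signals (Argiento et al., 2009), but fails with positive probability in larger games (Hu et al., 2011).

For two other standard dynamics, the general answer has been open, to our knowledge. The first is softmax policy gradient, the usual training method in emergent communication. The second is the replicator dynamics with mutation, analyzed for two and three signals by Hofbauer and Huttegger (2008, 2015). Do these dynamics get trapped as well, or do they *always* learn to signal?

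We answer this with an idea from the training dynamics of attention. Yüksel et al. (2026) study a softmax head that approaches a family of stationary points with equal loss. They show that the head does not stop inside the family. Its attention on irrelevant positions exerts a force that vanishes but is not integrable, and this force carries the head to an endpoint. In their problem, all members of the family make the same prediction. We show that in signaling games the same kind of force decides whether the optimum is reached.

Our contributions are the following.

- **Global convergence of policy gradient.** In every Lewis game, almost every trajectory converges to a deterministic signaling system. We also find the exact asymptotic rate when there are as many signals as states (Theorem 1).
- **An expansion of diverging logits.** Gradient descent on a nonconvex quotient of exponential sums has an expansion in iterated logarithms (Theorem 2). This allows a stable-manifold argument at infinity, where the Hessian vanishes.
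- **Selection–mutation for any number of signals.** For an explicit range of mutation ratios, only perturbed signaling systems are stable (Theorem 3). Some restriction on the ratio is necessary (Proposition 3).

## 2 Signaling Games and Partial Pooling

In this section, we define the game and describe the obstacle to learning it.

### 2.1 The Game

There are $n\ge2$ states with probabilities $p_i>0$, and $k\ge2$ signals. In state $i$, the sender uses signal $m$ with probability $S_{im}$. On signal $m$, the receiver guesses $i$ with probability $R_{mi}$. The common payoff, and its shares by state and by signal, are
$$J=\sum_{i,m}p_iS_{im}R_{mi},\qquad U_i=\sum_m p_iS_{im}R_{mi},\qquad V_m=\sum_i p_iS_{im}R_{mi}.$$

A pair $(i,m)$ is a *link* if $S_{im}=R_{mi}=1$. A *signaling system* is a profile $(S,R)$ with $\min\{n,k\}$ links, the largest possible number. If $k\ge n$, it achieves $J=1$. If $k<n$ and the prior is uniform, it achieves the optimum $k/n$.

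### 2.2 Partial Pooling Forms Flat Families

Take $n=k=3$ with a uniform prior. States 1 and 2 both send signal 1, on which the receiver mixes between guesses 1 and 2. State 3 mixes between signals 2 and 3, both decoded as 3. These profiles form a two-parameter family of local maxima with $J=2/3$.

The following picture motivates the proofs but is not used in them. Near this family, the replicator dynamics removes errors exponentially fast, so the mixing weights freeze. Policy gradient removes errors only at rate $1/t$, and the less used synonym is decoded less reliably. The sender therefore prefers the other synonym by a margin of order $1/t$. Since $\sum 1/t=\infty$, one signal is eventually released and can be given to an unserved state.

## 3 Learning Dynamics

In this section, we state the results and outline their proofs.

### 3.1 Policy Gradient Reaches a Signaling System

Let $S_i=\operatorname{softmax}(\theta_i)$ and $R_m=\operatorname{softmax}(\phi_m)$. The players simultaneously take gradient steps on $J$:
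$$\theta_{im}\leftarrow\theta_{im}+\eta_S\,S_{im}(p_iR_{mi}-U_i),\qquad \phi_{mi}\leftarrow\phi_{mi}+\eta_R\,R_{mi}(p_iS_{im}-V_m).\tag{1}$$

**Theorem 1.** *Let $0<\eta_S,\eta_R\le1/\max_ip_i$.*

*(i) From every initialization, $(S(t),R(t))$ converges, and $J(t)$ approaches its limit at rate $O(1/t)$.*

*(ii) From Lebesgue-almost every initialization, the limit is a deterministic signaling system. In particular, $J(t)\to1$ if $k\ge n$.*

*(iii) If $k=n$, then from almost every initialization,*
$$\lim_{t\to\infty}t\,(1-J(t))=(n-1)\left(\frac1{\eta_S}+\frac1{\eta_R}\right).$$

The exceptional set cannot be removed: from all-zero logits, the signals stay interchangeable forever.

### 3.2 The Logits Follow Iterated Logarithms

Let $\mathcal F$ be the class of quotients of two finite sums $\sum_a c_ae^{\langle a,z\rangle}$ on $\mathbb R^d$, with a denominator that has no zeros. Write $\log_j$ for the $j$-fold iterated logarithm.

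**Theorem 2.** *Let $f\in\mathcal F$ be bounded below, with $\|\nabla^2f\|\le1$ and bounded third derivatives. Every sequence $z_{t+1}=z_t-\nabla f(z_t)$ satisfies $f(z_t)-\lim f(z_t)=O(1/t)$ and*
$$z_t=\sum_{j=1}^{L}\ell_j\log_jt+z_\infty+o(1),\qquad 0\le L\le d.\tag{2}$$
*The tuple $(\ell_1,\dots,\ell_L)$ lies in a countable set that depends only on $f$.*

The proof removes the leading drift and passes to logarithmic time. What remains is approximately a gradient flow of another function in $\mathcal F$, with one dimension fewer, so the step can be repeated. We set $\ell_1=0$ when $L=0$.

### 3.3 Instability After Rescaling

In the coordinates $z=(\theta/\sqrt{\eta_S},\phi/\sqrt{\eta_R})$, the update (1) reads $z_{t+1}=z_t+\nabla J(z_t)$. Let $H$ be the Hessian of $J$ in these coordinates, and set
$$\mu_{im}=p_iS_{im}(1-S_{im})R_{mi}(1-R_{mi}),\qquad \mu=\max_{i,m}\mu_{im},\qquad \nu_t=\mu(z_t)+\frac1t.$$

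**Lemma 1.** *Along every trajectory, $(S,R)$ converges, $|\nabla J(z_t)|=O(\nu_t)$, and $H(z_t)/\nu_t$ converges to a matrix $H_*$. If $H_*\preceq0$, then each $t\mu_{im}$ has a finite limit and $t\nabla J(z_t)\to\ell_1$.*

Theorem 1(ii) follows from the next two statements.

**Proposition 1.** *The initializations for which $H_*$ has a positive eigenvalue form a null set.*

**Proposition 2.** *If $H_*\preceq0$, the limit of $(S,R)$ is a deterministic signaling system.*

Proposition 1 is where non-summability enters. Curvature of size $\nu_t$ separates nearby trajectories because $\sum\nu_t=\infty$. Proposition 2 first excludes mixed limits. It then shows that an unlinked state and an unlinked signal would try each other too often for $t\mu$ to stay bounded.

### 3.4 Mutation Acts in the Same Way

The selection–mutation dynamics with mutation rates $\varepsilon,\delta>0$ is
$$\begin{aligned}\dot S_{im}&=S_{im}(p_iR_{mi}-U_i)+\varepsilon(1-kS_{im}),\\ \dot R_{mi}&=R_{mi}(p_iS_{im}-V_m)+\delta(1-nR_{mi}).\end{aligned}\tag{3}$$
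Here the errors are sustained by mutation, which takes the role of $1/t$.

**Theorem 3.** *Fix $\kappa$ with $\frac1{k-1}<\kappa<n-1$, and let $\varepsilon=\kappa\delta$. For every neighborhood of the set of signaling systems and all sufficiently small $\delta$:*

*(i) every rest point outside the neighborhood is linearly unstable;*

*(ii) almost every trajectory converges to a rest point inside it.*

*If $k=n$, then for small $\delta$ exactly $n!$ rest points are not linearly unstable. They are asymptotically stable, and one lies near each signaling system.*

This covers equal mutation rates for all $n,k\ge3$ and all priors. The conclusion fails when the rates are very unequal.

**Proposition 3.** *Let $n=k\ge3$ with a uniform prior. For every small $\varepsilon>0$, there is $\delta_0>0$ such that (3) has an asymptotically stable rest point with $J<1-1/n$ for all $0<\delta<\delta_0$.*

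## 4 Related Work and Discussion

**Dynamics of signaling.** Huttegger, Skyrms, Tarrès and Wagner (2014) survey the area. Closest to Theorem 3, Hofbauer and Huttegger (2015) construct perturbed rest points for three signals and show that, among these, only those near strict equilibria are stable. The idea that second-order forces can destabilize pooling appears there. Optimal signaling has also been proved for rules of a different kind, such as probe-and-adjust (Huttegger, Skyrms and Zollman, 2014) and the sequential rule of Shearer (2025). Sahitaj et al. (2026) study first-order learners on separating and pooling benchmarks.

**Softmax dynamics.** Agarwal et al. (2021) and Mei et al. (2020) prove global convergence and the $1/t$ rate for a single agent. In potential games, Zhang et al. (2022) prove convergence to a Nash equilibrium when stationary policies are isolated. That assumption fails here, and partial pooling is itself a Nash equilibrium. Our starting point is the cooperative phase in Yüksel et al. (2026). A related logarithmic polarization appears in Varre et al. (2026).

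**Tame gradient dynamics.** Soudry et al. (2018) obtain iterated logarithms for separable logistic regression. Our proof of Theorem 2 adapts the characteristic exponents, control functions and asymptotic critical values of Kurdyka et al. (2000). Do et al. (2026) prove non-oscillation of definable gradient flows, which gives convergence of the policies in continuous time but does not identify the limit. Proposition 1 uses the cone argument that underlies saddle avoidance (Shub, 1987; Lee et al., 2016).

**Discussion.** Standard saddle avoidance does not give Theorem 1. Partial pooling profiles are true local maxima in policy space, and in logit space they lie at infinity. Their instability is visible only after rescaling along the trajectory. Our results are asymptotic and give no bound on the escape time. When $k<n$ and the prior is not uniform, they do not say which $k$ states become linked.

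## 5 Conclusion

Softmax policy gradient learns a signaling system in every Lewis game from almost every initialization. Its slow removal of errors is what prevents it from settling on partial pooling, and small balanced mutation has the same effect. Sampled gradients and neural policies remain open.

## Organization of the Appendix

- Appendix A proves Theorem 2.
- Appendix B proves Lemma 1, Propositions 1 and 2, and Theorem 1.
- Appendix C proves Theorem 3 and Proposition 3.

Constants, and the meaning of "late", may depend on the trajectory.

## A The Expansion in Iterated Logarithms

### A.1 Two Inequalities

The real field with all real power functions is o-minimal and polynomially bounded (Miller, 1994). Functions in $\mathcal F$ and their gradients are definable in it, in the variables $e^{z_1},\dots,e^{z_d}$. We use three standard consequences (Miller, 1994; van den Dries, 1998).

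1. A definable subset of $\mathbb R$ that is unbounded above contains a half-line.
2. A positive definable function $\psi$ on a half-line is eventually $C^1$. It satisfies $\psi(r)\sim cr^b$ and $r\psi'(r)/\psi(r)\to b$ for some $c>0$ and $b\in\mathbb R$.
3. A definable family of nonempty sets has a definable selection.

In particular, a curve with $e^{z(r)}$ definable satisfies $z(r)=b\log r+O(1)$ and $rz'(r)\to b$ for some $b\in\mathbb R^d$.

A number is an *asymptotic critical value* of $u$ if it is the limit of $u$ along a sequence on which $\nabla u\to0$. The first lemma is a form of the Bochnak–Łojasiewicz inequality.

**Lemma 2.** *For $u\in\mathcal F$, there is $\epsilon>0$ such that $u(z)>0$ and $|\nabla\log u(z)|\le\epsilon$ imply $\epsilon\le u(z)\le1/\epsilon$. Moreover, $u$ has countably many asymptotic critical values.*

*Proof.* If the first claim fails, select a definable curve with $u(z(r))>0$, $|\nabla\log u(z(r))|\le1/r$ and $u(z(r))\notin[1/r,r]$. Then $\frac{d}{dr}\log u(z(r))=O(r^{-2})$. Hence $\log u(z(r))$ is bounded, a contradiction.

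The first claim, applied to $\pm(u-b)$, shows that each $b\in\mathbb R$ has a punctured neighborhood without asymptotic critical values. This gives the second claim. ∎

**Lemma 3.** *Let $F\in\mathcal F$, let $P$ be an orthogonal projection, and let $a=Pa$. There is $\epsilon\in(0,1)$ such that, at any point $z$ with $0<F\le\epsilon$ and*
$$|Pz-a\log F|\le\epsilon\log(1/F),\qquad|\nabla\log F|\le F^{-\epsilon},\qquad|(I-P)\nabla\log F|\le F^{1/16},$$
*we have $|\langle a,\nabla\log F\rangle-1|\le F^\epsilon$.*

*Proof.* Let $\psi(r)$ be the infimum of the $M\ge1$ for which some $z$ satisfies $F=1/r$, $|(I-P)\nabla\log F|\le r^{-1/16}$, and
$$\|Pz+a\log r\|_\infty\le\log M,\qquad|\nabla\log F|\le M,\qquad|\langle a,\nabla\log F\rangle-1|\ge1/M.$$
The first displayed condition says that certain monomials in $(e^z,r)$ lie in $[1/M,M]$, so $\psi$ is definable.

If the lemma fails, then $\psi(r)\le r^{o(1)}$ along a sequence $r\to\infty$. By facts 1 and 2, $\psi$ is eventually finite and bounded. Select a definable curve $z(r)$ satisfying the conditions with a fixed $M$. Then $rz'(r)\to b$ with $Pb=-a$. Differentiating $\log F(z(r))=-\log r$ gives
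$$-1=\langle b,\nabla\log F\rangle+o(1)=-\langle a,\nabla\log F\rangle+o(1).$$
This contradicts the last condition. ∎

### A.2 Removing One Logarithm

Let $w:[s_0,\infty)\to\mathbb R^d$ be continuous and piecewise $C^1$, with derivatives taken from the right. Suppose $E(s)=\int_s^\infty|w'|^2$ is finite, and put $q=-w'/E$ where $E>0$. A time $s$ is *active* if $E(s)\ge s^{-2}$. It is *regular* if it is active and $|q|\le E^{-1/8}$.

We say that $w$ *follows* $(F,P)$ if, at every late regular time, there is a point $z$ with $F(z)>0$ and
$$|P(z-w)|+|\log F(z)-\log E|+|\nabla\log F(z)-q|+|(I-P)q|\le E^{1/8}.\tag{4}$$
At late times, such points satisfy the last hypothesis of Lemma 3.

**Lemma 4.** *Suppose $w$ follows $(F,P)$ and has infinite length. Then there are $v=Pv\ne0$, $\tilde F\in\mathcal F$, and a time change $\tau=|v|^{-2}\log s+\mathrm{const}+o(1)$ such that $\tilde w(\tau)=w+v\tau$ follows $(\tilde F,\tilde P)$, where $\tilde P=P-vv^\top/|v|^2$. The pair $(v,\tilde F)$ lies in a countable set that depends only on $(F,P)$.*

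*Proof.* Infinite length implies $E>0$. Define $\tau$ by $d\tau=E\,ds$. Then, for every $\gamma>0$,
$$\frac{dw}{d\tau}=-q,\qquad\frac{d\log E}{d\tau}=-|q|^2,\qquad\int_{\text{times after }s}E^\gamma|q|^2\,d\tau=\frac{E(s)^\gamma}{\gamma}.\tag{5}$$
If $s\in[2^j,2^{j+1}]$ is inactive, Cauchy–Schwarz bounds the length of $w$ on $[s,2^{j+1}]$ by $2^{-j/2}$. Thus inactive times carry finite length, and active times carry infinite length.

*Step 1: the vector $v$.* Let $c=\liminf|q|$ over active times. By (5), for every $c'\in[0,c)$,
$$\log(1/E)\ge c'|w|-O(1).\tag{6}$$
Suppose $c=\infty$, so that $|w|=o(\log(1/E))$. The conclusion of Lemma 3 is false for $a=0$, so its gradient hypothesis fails at late regular times. Hence $|q|\ge E^{-\gamma}$ at all late active times, for some $\gamma>0$. These times then carry length at most $\int E^\gamma|q|^2d\tau<\infty$, a contradiction.

So $c<\infty$. Choose active times $s_j\to\infty$ with $q(s_j)\to v$ and $|v|=c$. They are eventually regular, so $Pv=v$ by (4). Lemma 2 applied to $F$ gives $c>0$.

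*Step 2: the direction of $w$.* Let $u=Fe^{-\langle v,\cdot\rangle}$ and $h=\log E-\langle v,w\rangle$. At late regular times, (4) gives
$$\log u(z)=h+O(E^{1/8}),\qquad\nabla\log u(z)=q-v+O(E^{1/8}).\tag{7}$$
By Lemma 2, there is $\epsilon_v>0$ such that $h$ is bounded on the set $Z$ of active times with $|q-v|\le\epsilon_v$. The number $\epsilon_v$ depends only on $F$ and $v$, and this statement holds for every curve that follows $(F,P)$. Next,
$$-\frac{dh}{d\tau}=\langle q,q-v\rangle=\tfrac12|q-v|^2+\tfrac12(|q|^2-c^2).$$
So $h$ decreases at late active times outside $Z$. At inactive times, $dh/d\tau\le c|q|$, which has finite integral over those times. The set $Z$ is unbounded. Comparing any late time with the previous and the next point of $\overline Z$ shows that $h$ is bounded above and below.

Thus $\langle v,w\rangle=\log E+O(1)$, while (6) gives $|w|\le(c^{-1}+o(1))\log(1/E)$. Expanding $|w-c^{-2}v\log E|^2$ yields
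$$w=c^{-2}v\log E+o(\log(1/E)).\tag{8}$$

*Step 3: all late times are active.* By (8), we can apply Lemma 3 with $a=v/c^2$. It gives $\gamma\in(0,1/8)$ such that $\langle v,q-v\rangle=O(E^\gamma)$ at late active times with $|q|\le E^{-\gamma}$. At the other late active times, $|\langle v,q-v\rangle|\le C|q|\le CE^\gamma|q|^2$. Since $|q|\ge c/2$, in both cases
$$|\langle v,q-v\rangle|\le CE^\gamma|q|^2.\tag{9}$$

Let $\varphi=|q-v|^2$ at active times and $\varphi=|q|^2$ at inactive times. The difference $-dh/d\tau-\varphi$ equals $\langle v,q-v\rangle$ or $-\langle v,q\rangle$, respectively. It is absolutely integrable, by (5), (9) and the finite inactive length. As $h$ is bounded, $\int\varphi E\,ds=\int\varphi\,d\tau<\infty$. Now
$$\frac{d}{ds}\frac1E=|q|^2\le2c^2+2\varphi E\cdot\frac1E,$$
and Grönwall's inequality gives $1/E=O(s)$. Hence all late times are active, and $\tau\to\infty$.

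*Step 4: the new curve.* We have $d\tilde w/d\tau=v-q$, so $\tilde E(\tau)=\int_\tau^\infty|q-v|^2$ is finite. By (5) and (9), $\langle v,\tilde w\rangle$ and $h$ converge, and
$$h-h_\infty=\tilde E+O(E^\gamma).\tag{10}$$
Since $\log E=h+\langle v,\tilde w\rangle-c^2\tau$, we get $ds/d\tau=1/E\sim Ke^{c^2\tau}$ for some $K>0$. Integrating gives the stated form of $\tau$.

Set $\tilde F=e^{-h_\infty}u-1$ and $\tilde q=(q-v)/\tilde E$. At a late regular time of $\tilde w$, we have $\tilde E\ge\tau^{-2}$ and $|q-v|\le\tilde E^{7/8}$. This time is therefore regular for $w$, and $E^\gamma=O(\tilde E^2)$. Using the same point $z$, (7) and (10) give
$$\tilde F(z)=\tilde E+O(\tilde E^2),\qquad\nabla\log\tilde F(z)=\frac{1+\tilde F}{\tilde F}\nabla\log u(z)=\tilde q+O(\tilde E^{7/8}).$$
By (4) and (9), both $\tilde P(z-\tilde w)$ and $(I-\tilde P)(q-v)$ are $O(\tilde E^2)$. Hence $\tilde w$ follows $(\tilde F,\tilde P)$.

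*Step 5: countability.* Suppose two curves following $(F,P)$ produce $v$ and $v'$ with $|v-v'|<\min\{\epsilon_v,\epsilon_{v'}\}$. Along the times $s_j$ of the second curve, $\log E-\langle v,w\rangle$ is bounded, by Step 2. With (8) for that curve, this gives $\langle v,v'\rangle=|v'|^2$. By symmetry, $\langle v,v'\rangle=|v|^2$, so $v=v'$.

For each integer $M$, the possible $v$ with $\epsilon_v>1/M$ are thus $1/M$-separated. So there are countably many $v$. Finally, (7) at the times $s_j$ shows that $e^{h_\infty}$ is an asymptotic critical value of $u$. By Lemma 2, each $v$ allows countably many $\tilde F$. ∎

### A.3 Proof of Theorem 2

Let $g_t=\nabla f(z_t)$. The descent lemma gives $f(z_{t+1})\le f(z_t)-\frac12|g_t|^2$. Hence $\sum|g_t|^2<\infty$, and $f(z_t)$ tends to an asymptotic critical value $f_\infty$. So $F=f-f_\infty$ ranges over a countable set.

If $F(z_t)=0$ for some $t$, the sequence is eventually constant. Otherwise, Lemma 2 gives $|g_t|\ge\epsilon F(z_t)$ for late $t$. Then $F(z_{t+1})\le F(z_t)-\frac12\epsilon^2F(z_t)^2$, so $F(z_t)=O(1/t)$.

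Let $w$ interpolate linearly the midpoints $w(t)=(z_t+z_{t+1})/2$. On $[t,t+1)$, we have $-w'=\bar g_t:=(g_t+g_{t+1})/2$, and $\frac12|g_t|\le|\bar g_t|\le\frac32|g_t|$. The trapezoid rule gives
$$F(z_t)-F(z_{t+1})=\langle g_t,\bar g_t\rangle+O(|g_t|^3)=|\bar g_t|^2+\tfrac14(|g_t|^2-|g_{t+1}|^2)+O(|g_t|^3).$$
Summing, $F(z_t)=E(t)+\frac14|g_t|^2+O(E(t)^{3/2})$.

At a regular time $s\in[t,t+1)$, we have $|g_t|=O(E^{7/8})$, where $E=E(s)$. For $z=w(t)$, it follows that
$$|z-w(s)|=O(E^{7/8}),\qquad F(z)=E+O(E^{3/2}),\qquad\nabla F(z)=\bar g_t+O(|g_t|^2).$$
Therefore $\nabla\log F(z)=q+O(E^{3/8})$, and $w$ follows $(F,I)$.

Apply Lemma 4 repeatedly. The rank of the projection drops each time, so after $L\le d$ steps the remaining curve has finite length and converges. The successive clocks satisfy $\tau_j=|v_j|^{-2}\log_js+\mathrm{const}+o(1)$. Since $z_t-w(t)\to0$, we obtain (2) with $\ell_j=-v_j/|v_j|^2$. Each step has countably many outcomes, so the tuples form a countable set. ∎

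## B Policy Gradient

### B.1 The Hessian

We first compute in the logits $(\theta,\phi)$. Consider a row of $S$ or $R$ with probability vector $\pi$, and let $g$ be the gradient of $J$ in its logits. Then $\sum_ag_a=0$ and $|g_a|\le\pi_a\max_ip_i$. The diagonal Hessian block of this row is
$$\operatorname{diag}(g)-g\pi^\top-\pi g^\top,\qquad\text{with quadratic form}\quad\sum_ag_a(\xi_a-\langle\pi,\xi\rangle)^2.\tag{11}$$
Blocks between different rows of the same player vanish. The block between $\theta_i$ and $\phi_m$ is
$$p_iS_{im}R_{mi}\,(e_m-S_i)(e_i-R_m)^\top.\tag{12}$$
Its $(m,i)$ entry equals $\mu_{im}$ and is the largest in absolute value.

Since $\|\operatorname{diag}(\pi)-\pi\pi^\top\|\le\frac12$, the diagonal blocks contribute at most $\frac12\max_ip_i$ to the Hessian norm. The cross blocks contribute at most $\frac14\max_ip_i$. In the coordinates $z$, we get $\|H\|\le\frac34$. Third derivatives are bounded, so Theorem 2 applies to $f=-J$.

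Let $N=\mu+|\nabla J|$. By (11) and (12), $\|H\|\le CN$. The logarithms of all probabilities and of their complements are Lipschitz in $z$. Hence $\log N$ is Lipschitz. Differentiating (11) and (12) bounds the third derivatives of $J$ by $CN$. Thus, for $|\xi|\le1$,
$$\|H(z+\xi)\|\le CN(z),\qquad\|H(z+\xi)-H(z)\|\le C|\xi|N(z).\tag{13}$$

### B.2 Proof of Lemma 1

By (2), the exponential of each logit is asymptotic to a positive constant times a product of powers of $t,\log t,\log_2t,\dots$. Sequences with this property are closed under sums, products and quotients, and each has a limit in $[0,\infty]$. So $S$ and $R$ converge, each $t\mu_{im}$ has a limit in $[0,\infty]$, and the cross blocks divided by $\nu_t$ converge.

We next bound $G_t=\nabla J(z_t)$. Suppose $G_t\ne0$. By (13), $|\nabla J|\ge|G_t|/2$ on the ball of radius $r_t=c|G_t|/N(z_t)$ around $z_t$, for a small constant $c$. The iterates leave this ball, since their gradients tend to zero. Each step that starts in the ball increases $J$ by at least $|G_t|/4$ times its length. Hence $|G_t|r_t/4\le J_\infty-J(z_t)=O(1/t)$. This reads $|G_t|^2\le C(\mu+|G_t|)/t$, so
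$$|G_t|=O\big(1/t+\sqrt{\mu/t}\big)=O(\nu_t).$$

Suppose $t\mu\to\infty$. Then $G_t=o(\mu)$ and $\nu_t\sim\mu$. So $H_*$ exists, has zero diagonal blocks, and is nonzero. Having trace zero, it has a positive eigenvalue.

Otherwise $\mu=O(1/t)$, so $G_t=O(1/t)$ and, by (13), $G_{t+1}-G_t=O(t^{-2})$. For fixed $b\in(0,1)$,
$$z_{\lfloor(1+b)t\rfloor}-z_t=b\,tG_t+O(b^2)+o(1).$$
By (2), the left side tends to $\ell_1\log(1+b)$. Dividing by $b$ and letting $b\to0$ gives $tG_t\to\ell_1$. By (11), the diagonal blocks divided by $\nu_t$ converge as well. ∎

### B.3 Proof of Proposition 1

Fix a trajectory whose $H_*$ has a positive eigenvalue, and let $\lambda$ be the smallest such eigenvalue. Write $\xi=\xi^++\xi^-$ along the positive and nonpositive eigenspaces. By Lemma 1, (13) and $\|H\|\le\frac34$, there is $r_0>0$ such that, for late $t$ and $|\xi|\le r_0$,
$$\|H(z_t+\xi)-\nu_tH_*\|\le\lambda\nu_t/8,\qquad\nu_t\|H_*\|\le1.$$

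Take two trajectories that stay within $r_0$ of $z_t$ from a late time $T$ on, and let $\xi_t$ be their difference. If $|\xi_t^+|>|\xi_t^-|$, then
$$|\xi_{t+1}^+|\ge(1+\tfrac34\lambda\nu_t)|\xi_t^+|,\qquad|\xi_{t+1}^-|\le(1+\tfrac14\lambda\nu_t)|\xi_t^+|.$$
The inequality then persists, and $|\xi_t^+|\to\infty$ because $\sum\nu_t=\infty$. This is impossible, so $|\xi_T^+|\le|\xi_T^-|$.

At time $T$, all such trajectories therefore lie on a Lipschitz graph over a proper subspace, which is a null set. The update map has a Lipschitz inverse, since $\|H\|\le\frac34$. So their initializations form a null set, and so does the union over $T$.

Finally, group the trajectories with a positive eigenvalue by the tuple $(\ell_1,\dots,\ell_L)$. There are countably many groups. Within a group, each trajectory defines an open ball of radius $r_0$ around its $z_\infty$. Countably many of these balls cover all the values of $z_\infty$ in the group. By (2), every trajectory of the group eventually stays within the corresponding radius of one of countably many reference trajectories. The claim follows. ∎

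### B.4 Proof of Proposition 2

By Lemma 1, the following limits are finite:
$$\alpha_{im}=\lim t\frac{\partial J}{\partial\theta_{im}},\qquad\beta_{mi}=\lim t\frac{\partial J}{\partial\phi_{mi}},\qquad\omega_{im}=\lim t\mu_{im}.$$
Each row of $\alpha$ and $\beta$ sums to zero. Let $K$ be the limit of $t$ times the Hessian in $(\theta,\phi)$. It is congruent to a positive multiple of $H_*$, so $K\preceq0$. Summing (1) gives
$$S_{im}=t^{-\eta_S(\max_l\alpha_{il}-\alpha_{im})+o(1)},\qquad R_{mi}=t^{-\eta_R(\max_j\beta_{mj}-\beta_{mi})+o(1)}.\tag{14}$$
Steps 1 and 2 are written for the sender and apply equally to the receiver.

*Step 1: every probability is at least $c/t$.* If the row $\alpha_i$ is zero, this follows from (14). Otherwise, its minimal entries are negative. For these entries, the claim follows from $|\partial J/\partial\theta_{im}|\le S_{im}$. The other probabilities in the row are eventually larger, by (14).

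*Step 2: the limit is a deterministic Nash equilibrium.* Let $\pi=\lim S_i$.

Suppose $\alpha_i\ne0$, and take $a$ with $\pi_a>0$. By (14), $\alpha_{ia}$ is maximal in its row, hence positive. If also $\alpha_{ib}>0$ for some $b\ne a$, take $\xi=\pi_ae_b-\pi_be_a$ in (11). This gives $\xi^\top K\xi=\alpha_{ib}\pi_a^2+\alpha_{ia}\pi_b^2>0$, a contradiction. So $\alpha_{ia}$ is the only positive entry, and $\pi=e_a$.

Suppose $\alpha_i=0$. The corresponding diagonal block of $K$ vanishes, so $K\preceq0$ forces $\omega_{im}=0$ for all $m$. By Step 1, $R_{mi}(1-R_{mi})\ge c/(2t)$. Hence $S_{im}(1-S_{im})\to0$, and $\pi$ is again a vertex.

Write $S_i\to e_{\sigma(i)}$ and $R_m\to e_{\rho(m)}$. We have shown that
$$\alpha_{im}\le0\ \text{ for }m\ne\sigma(i),\qquad\beta_{mi}\le0\ \text{ for }i\ne\rho(m).\tag{15}$$
With (1) and Step 1, this gives the Nash inequalities, for all $i$ and $m$:
$$\lim p_iR_{mi}\le\lim U_i,\qquad\lim p_iS_{im}\le\lim V_m.\tag{16}$$

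Suppose now that the limit is not a signaling system. Then some state $i$ and some signal $m$ belong to no link, so $U_i\to0$ and $V_m\to0$. By (16), $R_{m'i}\to0$ for all $m'$, and $S_{i'm}\to0$ for all $i'$. In particular, $j:=\rho(m)\ne i$ and $l:=\sigma(i)\ne m$.

*Step 3: the unlinked signal keeps trying state $i$.* From (1) and $U_j\le p_j$,
$$\beta_{mj}=\omega_{jm}-\sum_{i'\ne j}\omega_{i'm},\qquad\alpha_{jm}\ge-\omega_{jm}.\tag{17}$$
Evaluate $K$ on the direction that raises $\theta_{jm}$ and $\phi_{mj}$ by one. By (11) and (12),
$$0\ge\alpha_{jm}-\beta_{mj}+2\omega_{jm}=(\alpha_{jm}+\omega_{jm})+\sum_{i'\ne j}\omega_{i'm}.$$
All terms on the right are nonnegative. Therefore
$$\omega_{i'm}=0\ \text{ for }i'\ne j,\qquad\beta_{mj}=-\alpha_{jm}=\omega_{jm}.\tag{18}$$

Write $R_{mi}=t^{-x+o(1)}$. If $\omega_{jm}=0$, the row $\beta_m$ vanishes by (15), and $x=0$.

If $\omega_{jm}>0$, then $S_{jm}(1-R_{mj})\asymp1/t$, and (18) gives $V_m\sim p_jS_{jm}$. Hence, for $i'\ne j$,
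$$\beta_{mi'}=-\lim tR_{mi'}V_m=-\omega_{jm}\lim\frac{R_{mi'}}{1-R_{mj}}.$$
An index $i'$ that minimizes $\beta_{mi'}$ has $\beta_{mi'}<0$, so $R_{mi'}\asymp1-R_{mj}$. By (14), no index other than $j$ can have a larger $\beta$. So $\beta_{mi'}=-\omega_{jm}/(n-1)$ for all $i'\ne j$. Thus $x=\eta_R\,\omega_{jm}\,n/(n-1)$ and $1-R_{mj}=t^{-x+o(1)}$.

By (15) and (18), the largest entry of the row $\alpha_j$ is at least $\omega_{jm}$. So (14) gives $S_{jm}\le t^{-2\eta_S\omega_{jm}+o(1)}$. Since $S_{jm}(1-R_{mj})\asymp1/t$,
$$1\ge x+2\eta_S\omega_{jm}=x\left(1+\frac{2(n-1)}n\cdot\frac{\eta_S}{\eta_R}\right).$$
In all cases,
$$x\le\frac{\eta_R}{\eta_S+\eta_R},\quad\text{with equality only if }n=2\text{ and }\omega_{jm}>0.\tag{19}$$

*Step 4: the unlinked state keeps trying signal $m$.* Write $S_{im}=t^{-y+o(1)}$. As in (17), $\alpha_{il}=\omega_{il}-\sum_{m'\ne l}\omega_{im'}$. If $\omega_{il}=0$, then (15) forces $\alpha_i=0$, so $y=0$.

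If $\omega_{il}>0$, then $tR_{li}\to\infty$. Since $\beta_{li}$ is finite, $V_l\to p_i$. By (16), every state $i'$ with $\sigma(i')=l$ has $p_{i'}\le p_i$, and all other states have $S_{i'l}\to0$. As $V_l$ is an average of the numbers $p_{i'}S_{i'l}$, we get $V_l\le p_i$ at late times. Hence $\beta_{li}\ge-\omega_{il}$.

These two relations are (17) with the players exchanged, and the rest of Step 3 applies with $(i,l)$ in place of $(j,m)$. In all cases,
$$y\le\frac{\eta_S}{\eta_S+\eta_R},\quad\text{with equality only if }k=2\text{ and }\omega_{il}>0.\tag{20}$$

*Step 5: the contradiction.* We have $\mu_{im}=t^{-x-y+o(1)}$ and $\mu_{im}=O(1/t)$, so $x+y\ge1$. By (19) and (20), $n=k=2$ and $\omega_{jm}\omega_{il}>0$. When $n=k=2$, the definition of $\mu$ gives $\mu_{im}\mu_{jl}=\mu_{jm}\mu_{il}$. Hence $\omega_{im}>0$, contradicting (18). ∎

### B.5 Proof of Theorem 1

Part (i) follows from Theorem 2 and Lemma 1. Part (ii) follows from Propositions 1 and 2.

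For (iii), take a trajectory with $H_*\preceq0$, so that $\sigma$ is a bijection with inverse $\rho$. For $m\ne\sigma(i)$, (1) gives $tp_iS_{im}\to-\alpha_{im}$. With Step 1, $S_{im}\asymp1/t$, and (14) gives $\eta_S(\alpha_{i\sigma(i)}-\alpha_{im})=1$. The row sums to zero, so $\alpha_{im}=-1/(n\eta_S)$. Arguing likewise for the receiver,
$$tp_i(1-S_{i\sigma(i)})\to\frac{n-1}{n\eta_S},\qquad tp_i(1-R_{\sigma(i)i})\to\frac{n-1}{n\eta_R}.$$
The claim follows from
$$1-J=\sum_ip_i\big[(1-S_{i\sigma(i)})+(1-R_{\sigma(i)i})\big]+O(t^{-2}).\qquad∎$$

## C Selection–Mutation

### C.1 Proof of Theorem 3

Equation (3) is the gradient flow of
$$W=J+\varepsilon\sum_{i,m}\log S_{im}+\delta\sum_{i,m}\log R_{mi}$$
in the Shahshahani metric. Its rest points are interior. With $a_i=U_i+k\varepsilon$ and $b_m=V_m+n\delta$, they satisfy
$$S_{im}(a_i-p_iR_{mi})=\varepsilon,\qquad R_{mi}(b_m-p_iS_{im})=\delta.\tag{21}$$
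In particular, $S_{im}\ge\varepsilon/a_i$ and $R_{mi}\ge\delta/b_m$.

The Jacobian at a rest point is a positive definite operator times the Hessian of $W$ on the tangent space. If the rest point is not linearly unstable, then for all $\xi,\zeta$ with zero row sums,
$$2\sum_{i,m}p_i\xi_{im}\zeta_{mi}\le\varepsilon\sum_{i,m}\frac{\xi_{im}^2}{S_{im}^2}+\delta\sum_{i,m}\frac{\zeta_{mi}^2}{R_{mi}^2}.\tag{22}$$

Take such rest points along a sequence $\delta\to0$, converging to $(S^*,R^*)$. For (i), it suffices to show that the limit is a signaling system. Pass to a subsequence on which each $S_{im}R_{mi}/\delta$ converges in $[0,\infty]$. Call $(i,m)$ *heavy* if this limit is infinite. In the test directions below, unspecified rows are zero.

*Step 1: a heavy pair has $S^*_{im}=1$ or $R^*_{mi}=1$.* Take $\xi_i=S_{im}(e_m-S_i)$ and $\zeta_m=R_{mi}(e_i-R_m)$ in (22). This gives $2\mu_{im}\le k\varepsilon+n\delta$, and the claim follows.

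*Step 2: a heavy pair $(j,m)$ has $S^*_{jm}=1$.* Otherwise $R^*_{mj}=1$, and $S^*_{jm'}>0$ for some $m'\ne m$. By (21), $p_jR_{m'j}=a_j-o(1)\ge p_jR_{mj}-o(1)$, so $R^*_{m'j}=1$. For $l\in\{m,m'\}$, we thus have $S_{jl}/\delta\to\infty$ and, by (21), $b_l\sim p_jS_{jl}$. Take
$$\xi_j=e_m-e_{m'},\qquad\zeta_l=\xi_{jl}\,\frac{\delta}{p_jS_{jl}^2}\,(ne_j-\mathbf1)\quad\text{for }l\in\{m,m'\}.$$
Let $\Sigma=S_{jm}^{-2}+S_{jm'}^{-2}$. The left side of (22) equals $2(n-1)\delta\Sigma$. Using $R_{li}\ge\delta/b_l$ for $i\ne j$, the right side is at most $(\varepsilon+(n-1+o(1))\delta)\Sigma$. Hence $n-1\le\kappa$, a contradiction.

*Step 3: a heavy pair $(j,m)$ has $R^*_{mj}=1$.* Otherwise $R^*_{mj'}>0$ for some $j'\ne j$. By (21), $p_{j'}S_{j'm}\ge p_jS_{jm}-o(1)$. So $(j',m)$ is heavy, and $S^*_{j'm}=1$ by Step 2. For $i\in\{j,j'\}$, we have $R_{mi}/\varepsilon\to\infty$ and $a_i\sim p_iR_{mi}$. Take
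$$\zeta_m=e_j-e_{j'},\qquad\xi_i=\zeta_{mi}\,\frac{\varepsilon}{p_iR_{mi}^2}\,(ke_m-\mathbf1)\quad\text{for }i\in\{j,j'\}.$$
The same computation gives $(k-1)\kappa\le1$, a contradiction.

*Step 4: counting links.* Every heavy pair is now a link of the limit. Suppose a state $i$ and a signal $m$ both belong to no link. Then $a_i$ and $b_m$ are $O(\delta)$, so $S_{im}$ and $R_{mi}$ are bounded away from zero. This makes $(i,m)$ heavy, a contradiction. This proves (i).

For (ii), every interior trajectory stays in a compact superlevel set of $W$. A precompact trajectory of an analytic gradient flow converges to a rest point (Łojasiewicz, 1984). By the center-stable manifold theorem (Shub, 1987), each linearly unstable rest point has a neighborhood such that the forward orbits staying in it lie in a submanifold of positive codimension. Countably many such neighborhoods cover the linearly unstable rest points. Hence the trajectories converging to these points form a null set, and (ii) follows from (i).

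If $k=n$, the signaling systems are the $n!$ strict equilibria. At $\delta=0$, each is a hyperbolic sink, with eigenvalues among the $-p_i$. By the implicit function theorem, each continues to a locally unique rest point that is again a hyperbolic sink. It lies in the product of simplices, since that set is closed, forward invariant, and meets the basin of the sink. With (i), this gives the last claim. ∎

### C.2 Proof of Proposition 3

Set $\delta=0$, and let the receiver decode $m$ as $\rho(m)=\min\{m,n-1\}$. Then $\dot R=0$ for every $S$. For this $R$, the sender follows the gradient flow of $J+\varepsilon\sum\log S_{im}$, which has a negative definite Hessian. Its maximizer is therefore a hyperbolic sink of the sender's equation.

At this maximizer, row $n$ is uniform. As $\varepsilon\to0$, row $i\le n-2$ tends to $e_i$, and row $n-1$ tends to $(e_{n-1}+e_n)/2$. Since $1/n<1/2$, for small $\varepsilon$ the state $\rho(m)$ is the unique maximizer of $S_{im}$ over $i$.

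The Jacobian of (3) at this point is block triangular. Its receiver block has the eigenvalues $(S_{im}-S_{\rho(m)m})/n<0$, for $i\ne\rho(m)$. So the point is a hyperbolic sink. It has $J<1-1/n$, because state $n$ is never guessed and $S$ is interior. As in the last paragraph of Appendix C.1, the sink persists for small $\delta>0$, and so does this strict inequality. ∎
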